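# SECOND-ORDER NECESSARY CONDITIONS FOR SMOOTH OPTIMIZATION PROBLEMS: SHARPNESS AND ALGEBRAIC INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite dimensional problems with regular equality constraints, the standard second-order necessary condition is known to be best possible among $C^2$ problems. We ask for which gradients it remains best possible among smoother problems, whatever the Hessians and the number of variables. We prove that it does, even among polynomial problems of degree four, if the relevant gradients have algebraically independent coordinates after scaling and a change of basis. If these gradients span a space of dimension $r$ and contain $2r+14$ disjoint positively spanning subfamilies, we also prove the converse. Without algebraic independence there are then Hessians, in sufficiently many variables, which satisfy the standard condition but exclude a local minimizer for every $C^3$ problem. For such families with $r\ge2$ the condition is thus best possible for almost all gradients, but for no rational ones. The same phenomenon occurs under the Mangasarian–Fromovitz condition.

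**Key words.** Second-order optimality conditions, non-unique multipliers, algebraic independence, vector optimization.

**AMS subject classifications.** 90C30, 90C46, 90C29, 14P10

## 1. Introduction.

We consider the problem
$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad G(x)=0,$$
where $f,g,G$ map a Euclidean space $X$ into finite dimensional coordinate spaces and inequalities between vectors are meant componentwise. The reference point is the origin. We drop inactive constraints, assume that $f,g,G$ vanish at $0$, and write $h=(f,g)=(h_i)_{i\in I}$.

The origin is a *local weak minimizer* if no feasible $x$ near $0$ has $f(x)<0$. It is a *strict local minimizer* if no feasible $x\ne0$ near $0$ has $f(x)\le0$.

Let $\Lambda_{FJ}$ be the set of pairs $(\lambda,v^*)\neq0$ with $\lambda\ge0$ and $h'(0)^*\lambda+G'(0)^*v^*=0$. The following is assumed throughout.

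**Assumption 1.** *$G'(0)$ is surjective and $\Lambda_{FJ}\neq\emptyset$.*

The standard second-order necessary condition [5], [11], [12] reads
$$\begin{gathered}\text{for every $z$ with $h'(0)z\le0$, $G'(0)z=0$ there is $(\lambda,v^*)\in\Lambda_{FJ}$ with}\\ \langle\lambda,h''(0)(z,z)\rangle+\langle v^*,G''(0)(z,z)\rangle\ge0.\end{gathered}\tag{1.1}$$

Gfrerer gave a precise meaning to the statement that (1.1) cannot be improved. Whenever it holds, a $C^2$ perturbation which leaves the first and second derivatives at $0$ unchanged turns the origin into a strict local minimizer; see [8] and [9, Theorem 2.2]. In [9] he obtained stronger conditions for non-surjective $G'(0)$, and he proved a corresponding sharpness result under an additional hypothesis. Arutyunov [2] has a related result in which the second derivatives are perturbed as well.

Later work treats non-convex constraint sets [10], or strengthens (1.1) under rank assumptions on a whole neighborhood; see [1] and the references there.

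Gfrerer's perturbation cannot always be taken of class $C^3$. For example, (1.1) holds for
$$h(u,z)=(uz,\ u-z^2,\ -u-z^2).$$
But whatever cubic terms are added, all three components are negative on one of the two branches of $u=-z|z|/2$ near $0$. In this paper we study which constraint qualification, that is, which condition on the first derivatives, makes (1.1) best possible for smooth problems.

**Definition 1.1.** *A* jet *is the collection of the first and second derivatives of $(h,G)$ at $0$. A* completion *of a jet is a problem with these derivatives. A jet* lies over *given first derivatives on $X$ if it is defined on $X\times\mathbb R^N$ for some $N\ge0$ and its first derivatives are the given ones, extended by zero.*

*Condition (1.1) is* sharp *for given first derivatives if every jet over them which satisfies (1.1) has a $C^3$ completion with a local weak minimizer at $0$.*

Let $I_+=\{1,\dots,m\}$ be the set of indices $j$ with $\lambda_j>0$ for some multiplier. The restrictions of $h_j'(0)$, $j\in I_+$, to $\operatorname{Ker}G'(0)$ span a space of some dimension $r$. In a basis of this space they are vectors $a_1,\dots,a_m\in\mathbb R^r$, which we call the *gradient family*. It *positively spans* $\mathbb R^r$, i.e., it generates $\mathbb R^r$ as a convex cone.

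**Definition 1.2.** *The gradient family is* generic *if there are $\kappa_j>0$ and an invertible matrix $T$ such that the $mr$ coordinates of the vectors $\kappa_jTa_j$ are algebraically independent over $\mathbb Q$. It is* rich *if it contains $2r+14$ disjoint subfamilies, each of which positively spans $\mathbb R^r$.*

Almost all families are generic, and the rich families form an open set. Our main result is the following.

**Theorem 1.3.** *Let first derivatives satisfying Assumption 1 be given.*

1. *If the gradient family is generic, then every jet over them which satisfies (1.1) has a polynomial completion of degree at most four with a strict local minimizer at $0$.*
2. *If the gradient family is rich and not generic, then some jet over them satisfies (1.1) but has no $C^3$ completion with a local weak minimizer at $0$.*

*Hence, for rich gradient families, (1.1) is sharp if and only if the family is generic.*

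For rich families the desired constraint qualification is therefore arithmetic. We shall see that no semialgebraic condition, and in particular no rank or sign condition on the gradients, is equivalent to sharpness. Some hypothesis is needed in part 2 (Example 6.4). We do not classify the families that are neither generic nor rich.

The idea is that the mixed second derivatives deform the gradient family as one moves along a critical direction. A smooth completion has to follow this deformation. For generic gradients this is always possible (§3). For the converse we encode an arbitrary algebraic relation between the gradients in the Hessians, without adding constraints (§§4, 5).

Encoding arithmetic by incidences goes back to von Staudt and underlies the universality theorems of Mnëv [13] and Richter-Gebert [14]. From the latter we take the idea that polytopes of fixed dimension suffice. We need an infinitesimal version adapted to prescribed gradients, which we construct directly from the neighborliness of the moment curve [7].

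## 2. Preliminaries.

Call $(h,G)$ *minimal* if $\max_ih_i(x)\ge0$ for all $x$ near $0$ with $G(x)=0$. A problem with a local weak minimizer at $0$ is minimal. Conversely, adding $\|x\|^4$ to each $h_i$ of a minimal problem produces a strict local minimizer. So we may work with minimal completions.

We can also eliminate the equality constraints. Write $X=X'\oplus X''$ with $X'=\operatorname{Ker}G'(0)$. Near $0$ the zero set of $G$ is the graph of a mapping $\phi:X'\to X''$ which is as smooth as $G$. It satisfies $\phi'(0)=0$ and $G'(0)\phi''(0)(z,z)=-G''(0)(z,z)$.

Put $\tilde h(x')=h(x'+\phi(x'))$. The jet of $\tilde h$ depends only on the jet of $(h,G)$. The passage to $\tilde h$ preserves the gradient family, condition (1.1) and minimality, in both directions. The two parts of Theorem 1.3 now transfer as follows.

- Suppose the reduced jet has a minimal polynomial completion with cubic term $p$. Start from the quadratic completion $(h,G)$. Add to $h$ the cubic form in $x'$ which turns the cubic term of $\tilde h$ into $p$, and add a large multiple of $\|x'\|^4$ to each component. This gives a minimal completion of degree four.
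- Every jet over the reduced first derivatives is the reduction of a jet over the original ones. Take $G''(0)=0$ and let $h''(0)$ be independent of the variables in $X''$.

In §§2–5 we therefore assume that $G$ is absent, and we write the Taylor expansion of $h$ as
$$h(x)=Ax+Q(x)+p(x)+o(\|x\|^3).$$
Here $Q(x)=Q(x,x)$ with $Q$ symmetric and bilinear, and $p$ is a cubic form.

Put $I_0=I\setminus I_+$. A subscript $+$ selects the components in $I_+$. With $Z=\operatorname{Ker}A_+$ we identify $X$ with $\mathbb R^r\times Z$ in such a way that
$$A_+x=A_+u=(\langle a_j,u\rangle)_{j=1}^m\qquad\text{for }x=(u,z).$$
By Tucker's theorem [15] there are $\lambda\ge0$ and $z^0$ with $A^*\lambda=0$, $Az^0\le0$ and $\lambda-Az^0>0$. Hence
$$z^0\in Z,\qquad A_iz^0<0\quad(i\in I_0).\tag{2.1}$$
The critical cone is $\mathcal C=\{z\in Z:A_iz\le0,\ i\in I_0\}$.

Positive scalings of the $h_j$ and linear changes of $u$ affect neither (1.1) nor minimality. So we may replace $(a_j)$ by any *equivalent* family $(\kappa_jTa_j)$.

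The next lemma is a simple case of the known third-order necessary conditions, cf. [3], [6].

**Lemma 2.1.** *Let $h$ be minimal and of class $C^3$, and let $Az=0$ and $Aw+Q(z)\le0$. Then there is $\lambda\in\Lambda_{FJ}$ with*
$$\langle\lambda,Q(z,\zeta)\rangle=0\quad(\zeta\in\operatorname{Ker}A),\qquad\langle\lambda,2Q(z,w)+p(z)\rangle\ge0.$$

*Proof.* For $\zeta\in\operatorname{Ker}A$ and $v\in X$ we have
$$h\big(tz+t^2(w+\zeta)+t^3v\big)=t^2\big(Aw+Q(z)\big)+t^3\big(Av+2Q(z,w+\zeta)+p(z)\big)+o(t^3).$$
As $\zeta$ and $v$ vary, the coefficient of $t^3$ ranges over an affine subspace. By minimality this subspace misses the open negative orthant. A separating functional is the required $\lambda$. □

## 3. Sharpness for generic gradients.

We use the Tarski–Seidenberg theorem in the following form [4, Chapter 2]. A set defined by a first-order formula over the real field with rational coefficients can be described by sign conditions on finitely many rational polynomials.

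**Lemma 3.1.** *Let $S\subset\mathbb R^k\times\mathbb R^l$ be such a set, let $(a,q)\in S$, and let the coordinates of $a$ be algebraically independent over $\mathbb Q$. Then there is an analytic mapping $a'\mapsto q^{a'}$, defined near $a$, with $q^a=q$ and $(a',q^{a'})\in S$.*

*Proof.* Extend $a$ to a transcendence basis $(a,\bar q)$ of the field $\mathbb Q(a,q)$. Substituting a variable $a'$ for $a$, with $\bar q$ fixed, defines a homomorphism from $\mathbb Q(a,\bar q)$ into the ring of analytic germs at $a$.

Let $\vartheta$ be a primitive element of $\mathbb Q(a,q)$ over $\mathbb Q(a,\bar q)$. It is a simple root of its minimal polynomial. By the implicit function theorem it continues to an analytic root of the substituted polynomial. So the homomorphism extends to $\mathbb Q(a,q)$, and each germ takes at $a$ the value from which it came.

Let $q^{a'}$ be the image of $q$. A rational polynomial which vanishes at $(a,q)$ then vanishes at $(a',q^{a'})$. Any other polynomial keeps its sign for $a'$ near $a$. □

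The following theorem gives part 1 of Theorem 1.3.

**Theorem 3.2.** *Let the gradient family be generic and let $(A,Q)$ satisfy (1.1). Then there are a cubic form $p$ and a number $M$ such that*
$$\max_{i\in I}\big(A_ix+Q_i(x)+p_i(x)\big)+M\|x\|^4\ge0\qquad\text{for all $x$ near $0$.}$$

*Proof.* We may assume that the coordinates of $a=(a_j)$ are algebraically independent. Let $\Pi$ be the orthogonal projection onto $\operatorname{Ker}A$ and put $\ell=-\sum_{i\in I_0}A_i$. There are finitely many $z^1,\dots,z^n\in(\operatorname{Ker}A)^\perp$ with
$$\mathcal C=\operatorname{Ker}A+\operatorname{cone}\{z^1,\dots,z^n\},\qquad\ell(z^k)=1\quad(1\le k\le n).$$
Define the quadratic mapping $q(\zeta,\eta)=Q_+(\zeta+\sum_k\eta_kz^k)$ on $\operatorname{Ker}A\times\mathbb R^n$. By (1.1),
$$\max_{1\le j\le m}\big(\langle a_j,u\rangle+q_j(\zeta,\eta)\big)\ge0\qquad\text{for all $u$, $\zeta$ and all $\eta\ge0$}.\tag{3.1}$$
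This is a first-order formula in $a$ and the coefficients of $q$. Lemma 3.1 yields quadratic mappings $q^{a'}$, analytic in $a'$, such that $q^a=q$ and (3.1) holds for $(a',q^{a'})$.

For $z\in Z$ define $a(z)$ by $\langle a_j(z),u\rangle=\langle a_j,u\rangle+2Q_j(z,u)$. Then
$$q^{a(z)}=q+\dot q[z]+O(\|z\|^2),$$
where the quadratic mapping $\dot q[z]$ depends linearly on $z$.

Choose $K$ with $|Q_i(x)|\le K\|x\|^2$ for all $i$. Whatever $p$ is, the assertion holds at every small $x$ with $A_ix>(K+1)\|x\|^2$ for some $i$. Consider the remaining small $x=(u,z)$.

Since the $a_j$ positively span $\mathbb R^r$, we have $u=O(\|x\|^2)$. By (2.1) there is a constant $M_0$ with
$$\hat z:=z+M_0\|x\|^2z^0\in\mathcal C.$$
Write $\hat z=\zeta+\sum_k\eta_kz^k$ with $\zeta=\Pi\hat z$, $\eta\ge0$ and $\sum_k\eta_k=\ell(\hat z)$. Applying (3.1) to $(a(z),q^{a(z)})$ we find an index $j$ with
$$0\le\langle a_j,u\rangle+2Q_j(z,u)+Q_j(\hat z)+\dot q_j[z](\zeta,\eta)+O(\|x\|^4).$$
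With a suitable constant $M_1$ we also have
$$\begin{aligned}2Q_j(z,u)+Q_j(\hat z)&=Q_j(x)+2M_0\|x\|^2Q_j(z,z^0)+O(\|x\|^4),\\ \dot q_j[z](\zeta,\eta)&\le\dot q_j[z](\zeta,0)+M_1\|x\|^2\ell(\hat z)\\&=\dot q_j[z](\Pi z,0)+M_1\|x\|^2\ell(z)+O(\|x\|^4).\end{aligned}$$
The assertion follows with $p_i=0$ for $i\in I_0$ and
$$p_j(x)=2M_0\|x\|^2Q_j(z,z^0)+\dot q_j[z](\Pi z,0)+M_1\|x\|^2\ell(z)\qquad(j\in I_+).\qquad\square$$

## 4. A general obstruction.

We now construct jets for which a minimal completion forces a certain linear system to be solvable. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$.

**Definition 4.1.** *A* null system *consists of a symmetric bilinear form $F$ on $\mathbb R^m$ and a finite family $\mathcal B$ of vectors containing $e_1,\dots,e_m$, such that:*

1. *$F$ has at least two positive and two negative eigenvalues, and $F(A_+u,\cdot)=0$ for all $u\in\mathbb R^r$.*
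2. *$F(b,b)=0$ and $F(b,b')\ge0$ for all $b,b'\in\mathcal B$.*
3. *There is $\nu\in\mathbb R^m$ with $F(\nu,\nu)=0$ and $F(\nu,b)>0$ for all $b\in\mathcal B$.*

**Theorem 4.2.** *Let $(F,\mathcal B)$ be a null system and let $\Omega:\mathbb R^r\to\mathbb R^m$ be linear. Then there is a jet over $A$ which satisfies (1.1) and has the following property. If it has a minimal $C^3$ completion, then there are a symmetric bilinear form $\dot F$ and vectors $\dot b\in\mathbb R^m$, $b\in\mathcal B$, such that $\dot e_j=0$ for all $j$ and*
$$\dot F(b,b')+F(\dot b,b')+F(b,\dot b')=0\qquad\text{whenever }b,b'\in\mathcal B,\ F(b,b')=0,\tag{4.1}$$
$$\dot F(A_+u,\cdot)+F(\Omega u,\cdot)=0\qquad\text{for all }u\in\mathbb R^r.\tag{4.2}$$

*Proof.* The conclusion is invariant under positive scaling of the members of $\mathcal B$. So we normalize them by $F(\nu,b)=1$.

Let $\nu'$ be one of them, and let $V$ be the $F$-orthogonal complement of $\{\nu,\nu'\}$. Then $F$ is indefinite on $V$ and $\operatorname{Im}A_+\subset V$. Put
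$$\beta(t,v)=t^2\nu'+tv-\tfrac12F(v,v)\nu\qquad(t\in\mathbb R,\ v\in V).$$
We have $F(\beta,\beta)=0$ identically, and
$$F(\beta(1,v),\beta(1,v'))=-\tfrac12F(v-v',v-v').\tag{4.3}$$
Every $y$ with $F(y,y)=0$ and $F(\nu,y)=1$ equals $\beta(1,v)$, where $v$ is its component in $V$.

*Step 1: enlarging $\mathcal B$.* Fix $v^0\in V$ with $F(v^0,v^0)=-1$ and let
$$\mathcal N=\{d\in V:F(d,d)=0,\ F(v^0,d)\ne0\}.$$
A polynomial vanishing on $\mathcal N$ is divisible by $F(v,v)$. Indeed, write $v=\tau v^0+v'$ with $F(v^0,v')=0$ and divide by $F(v,v)=F(v',v')-\tau^2$. The remainder is affine in $\tau$. It vanishes at $\tau=\pm F(v',v')^{1/2}$ for a nonempty open set of $v'$, so it is zero.

Choose a finite set $\mathcal N_0\subset\mathcal N$ such that every polynomial of degree at most three which vanishes on $\mathcal N_0$ vanishes on $\mathcal N$. For each $d\in\mathcal N_0$ add to $\mathcal B$ two pairs of the form
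$$\beta(1,\iota Mv^0),\qquad\beta(1,\iota Mv^0+d),\tag{4.4}$$
using a different positive integer $\iota$ for every pair. By (4.3) the two members of a pair are $F$-orthogonal, and for large $M$ we still have a null system.

*Step 2: the jet.* Let $\mathcal B'$ be the enlarged family without the $m$ members coming from $e_1,\dots,e_m$. Introduce new variables $s,t\in\mathbb R$, $v\in V$ and $\xi_b\in\mathbb R$ for $b\in\mathcal B'$. Set $Q_i=0$ for $i\in I_0$ and
$$Q_+=s\,\Omega u-\beta(t,v)+\sum_{b\in\mathcal B'}\xi_b^2\,b.\tag{4.5}$$
Critical directions have $u=0$. If (1.1) failed at one of them, separation would give $u'\in\mathbb R^r$ and $\gamma_j>0$ with
$$\beta(t,v)=A_+u'+\sum_{b\in\mathcal B'}\xi_b^2b+\sum_j\gamma_je_j.$$
Then $0=F(\beta,\beta)\ge\sum_{i,j}\gamma_i\gamma_jF(e_i,e_j)$. This is impossible, because the matrix of $F$ is nonnegative and nonzero. Hence (1.1) holds.

*Step 3: equations for the cubic term.* Let $p$ be the cubic term of a minimal $C^3$ completion. Take $b,b'\in\mathcal B$, possibly equal, with $F(b,b')=0$. Take also $\tau\in[0,1]$ and $u\in\mathbb R^r$, and put $y=(1-\tau)b+\tau b'$. Then $y+A_+u=\beta(1,v)$ for some $v\in V$.

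Let $\xi_b^2$ and $\xi_{b'}^2$ be the weights of $b$ and $b'$ in $y$, as far as these vectors belong to $\mathcal B'$. If $b=b'$, the weight is $1$. Let all other components of $\xi$ vanish.

Consider the direction $z\in\operatorname{Ker}A$ whose new variables are $(s,1,v,\xi)$ and whose old variables vanish. Put $w=u+M'z^0$ with $M'$ large. By (2.1) and (4.5),
$$Aw+Q(z)\le0,\qquad 2Q_+(z,w)=s\,\Omega u.$$
So Lemma 2.1 applies to both $z$ and $-z$.

In either case the multiplier annihilates the range of $\beta'(1,v)$. This derivative is injective on a space of dimension $m-1$, and $F(\beta,\beta)\equiv0$. Hence its range is the kernel of the nonzero functional $F(y,\cdot)$. Since $F(y,e_j)\ge0$ for all $j$, both multipliers are positive multiples of $F(y,\cdot)$. The two inequalities of Lemma 2.1 are then opposite, and we get
$$F\big(y,\ s\,\Omega u+p_+(z)\big)=0.$$

This holds for all $s$ and all choices of signs in $\xi$. The coefficient of $s$ in $p_+(z)$ is a quadratic mapping of $(t,v,\xi)$. Its average over the sign changes of $\xi$ has the form $p_0(t,v)+\sum_{b\in\mathcal B'}\xi_b^2\dot b$. This defines $\dot b$ for $b\in\mathcal B'$, and we put $\dot b=0$ for the other members. With $\Phi(v):=F(\beta(1,v),p_0(1,v))$ we obtain
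$$\Phi(v)+F\big(y,\ \Omega u+(1-\tau)\dot b+\tau\dot b'\big)=0.\tag{4.6}$$

*Step 4: the form $\dot F$.* The polynomial $\Phi$ has a cubic part $\Phi_3$ and a quartic part $F(v,v)\Psi(v)$, where $\Psi$ is a quadratic form.

Apply (4.6) with $u=0$ to a pair (4.4). The second summand has degree at most two in $\tau$. So the coefficient of $\tau^3$ in $\Phi(\iota Mv^0+\tau d)$ vanishes:
$$\Phi_3(d)+2\iota M\,F(v^0,d)\,\Psi(d)=0.$$
Two values of $\iota$ occur for each $d\in\mathcal N_0$, whence $\Phi_3(d)=\Psi(d)=0$. By Step 1, both $\Phi_3$ and $\Psi$ are divisible by $F(v,v)$.

Thus $\Phi$ is a polynomial of degree at most two in $v$ and $F(v,v)$. Equivalently,
$$\Phi(v)=\tfrac12\dot F(\beta(1,v),\beta(1,v))$$
for some symmetric bilinear form $\dot F$. Now (4.6) reads
$$\tfrac12\dot F(y+A_+u,\ y+A_+u)+F\big(y,\ \Omega u+(1-\tau)\dot b+\tau\dot b'\big)=0.$$
For $u=0$ the left side is a quadratic form in $(1-\tau,\tau)$, and its mixed coefficient gives (4.1). The terms linear in $u$ give (4.2), because $\mathcal B$ spans $\mathbb R^m$. □

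## 5. Algebraically dependent gradients.

In this section the gradient family is not generic. A *derivation* is an additive mapping $D:\mathbb R\to\mathbb R$ with $D(xy)=xD(y)+yD(x)$. It vanishes on $\mathbb Q$, and we apply it to vectors coordinatewise.

**Lemma 5.1.** *After passing to an equivalent family, there are $\omega_1,\dots,\omega_m\in\mathbb R^r$, not all zero, such that for every derivation $D$*
$$\langle a_j,\omega_j\rangle=0\quad(1\le j\le m),\qquad\sum_ja_j\otimes\omega_j=0,\qquad\sum_j\langle Da_j,\omega_j\rangle=0.\tag{5.1}$$

*Proof.* Choose $\kappa_j>0$ and the entries of $T$ algebraically independent over $\mathbb Q(a)$, and put $a_j'=\kappa_jTa_j$. Some nonzero rational polynomial $P$ vanishes at $a'$. Take $P$ of least degree, so that $\omega=\nabla P(a')\ne0$.

By the choice of $\kappa$ and $T$, the polynomial $P$ vanishes on all equivalent families. Differentiating with respect to the scalings and the matrix gives the first two identities at $a'$. The third is $D(P(a'))=0$. □

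The next lemma is an infinitesimal form of von Staudt's classical argument. We write $d_0,\dots,d_k$ for the unit vectors of $\mathbb R^{k+1}$. No continuity is assumed.

**Lemma 5.2.** *Let $k\ge2$ and let $\theta:\mathbb R^{k+1}\to\mathbb R^{k+1}$ be such that $c\mapsto\langle\theta(c),w\rangle$ is linear on $w^\perp$ for every $w$. Then there are a matrix $B$ and a derivation $D$ with*
$$\langle\theta(c),w\rangle=\langle Bc+Dc,w\rangle\qquad\text{whenever }\langle c,w\rangle=0.$$

*Proof.* Subtract from $\theta$ first the linear mapping with columns $\theta(d_i)$ and then a diagonal one. In this way we achieve $\theta(d_i)\in\mathbb Rd_i$ and $\theta(d_0+\dots+d_k)=0$.

Write $\vartheta(c,w)=\langle\theta(c),w\rangle$ for orthogonal pairs. Then $\vartheta(d_i,w)=0$ whenever it is defined. For $i\ge1$ put
$$D_i(x)=\vartheta(d_0+xd_i,\ d_i-xd_0).$$
If $c_0=1$, the vectors $d_i-c_id_0$, $i\ge1$, form a basis of $c^\perp$. The $i$th of them is orthogonal to $d_0+c_id_i$ and to all $d_l$ with $l\ne0,i$. Linearity in each argument therefore gives
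$$\vartheta(c,w)=\sum_{i\ge1}D_i(c_i)w_i\qquad(c_0=1).\tag{5.2}$$
In particular $D_i(0)=D_i(1)=0$. For $i\ge2$ the function
$$D_1(x)-D_i(x)=\vartheta\big(d_0+x(d_1+d_i),\ d_1-d_i\big)$$
is affine, hence zero. So all $D_i$ equal one function $D$.

Now take $c=(d_0+zd_2)+x(d_1+yd_2)$ and $w=d_2-yd_1-zd_0$. Both brackets are orthogonal to $w$, and $\vartheta(d_1+yd_2,d_0)=0$. From (5.2) we obtain
$$D(xy+z)-yD(x)=D(z)+x\,\vartheta(d_1+yd_2,\ d_2-yd_1).$$
Setting $x=1$ and $z=0$ shows that the last factor is $D(y)$. Hence $D$ is a derivation, and (5.2) says that $\vartheta(c,w)=\langle Dc,w\rangle$ if $c_0=1$.

On $w^\perp$ the right side equals $-\langle c,Dw\rangle$, which is linear in $c$. The vectors with $c_0=1$ span $w^\perp$, unless $w$ is a nonzero multiple of $d_0$. In that case both sides vanish. □

Let $u_1,\dots,u_k$ be a basis of the span of the $\omega_j$, so that $1\le k\le r$. Write $\omega_j=\sum_l\omega_{jl}u_l$ and put
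$$\mathcal L=\Big\{\lambda\in\mathbb R^m:\sum_j\lambda_ja_j=0\Big\}.$$
By (5.1) each vector $(\omega_{jl})_j$ lies in $\mathcal L$. For $\lambda\in\mathcal L$ define
$$c^j=(0,\langle a_j,u_1\rangle,\dots,\langle a_j,u_k\rangle),\qquad w^j=w^j(\lambda)=(\lambda_j,\omega_{j1},\dots,\omega_{jk}).$$
Then $\langle c^j,w^j\rangle=0$. We consider the following linear equations for the unknown vectors $\theta(c)$, $c\in\mathbb R^{k+1}$:
$$\langle\theta(c+xc')-\theta(c)-x\theta(c'),\,w\rangle=0,\qquad\text{where }x\in\mathbb R,\ \langle c,w\rangle=\langle c',w\rangle=0.\tag{5.3}$$

**Lemma 5.3.** *There is a finite set $\mathcal E$ of equations (5.3), each with $w_0>0$, which implies*
$$\sum_j\langle\theta(c^j),w^j(\lambda)\rangle=0\qquad\text{for all }\lambda\in\mathcal L.\tag{5.4}$$

*Proof.* First let $\theta$ solve all equations (5.3). If $k\ge2$, Lemma 5.2 applies. The matrix $B$ contributes nothing to (5.4), since $\sum_jc^j\otimes w^j=0$. By (5.1) the derivation contributes
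$$\sum_{j,l}D(\langle a_j,u_l\rangle)\,\omega_{jl}=\sum_j\langle Da_j,\omega_j\rangle+\sum_l\Big\langle\sum_j\omega_{jl}a_j,\ Du_l\Big\rangle=0.$$
If $k=1$, then for each $j$ either $c^j=0$ or $w^j=\lambda_jd_0$. Since $\theta(0)=0$, the sum in (5.4) equals $\langle\theta(\sum_j\lambda_jc^j),d_0\rangle=0$.

A linear form in finitely many unknowns which vanishes on all solutions of a homogeneous linear system is a finite linear combination of its equations. Since (5.4) is affine in $\lambda$, it amounts to finitely many such forms. So finitely many equations, all with $w\ne0$, imply (5.4).

It remains to achieve $w_0>0$. Let $Sw=w+\langle\psi,w\rangle d_0$, where $\psi_0=0$. Replace the data $(c,c',x,w)$ of each equation by $((S^*)^{-1}c,(S^*)^{-1}c',x,Sw)$. If $\theta$ solves the new equations, then $c\mapsto S^*\theta((S^*)^{-1}c)$ solves the old ones.

We have $S^*c^j=c^j$ and $Sw^j(\lambda)=w^j(\lambda')$, where $\lambda\mapsto\lambda'$ is a translation of $\mathcal L$. So the new equations again imply (5.4). For suitable $\psi$ all of them have $w_0\neq0$, and we replace $w$ by $-w$ where necessary. □

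We can now prove part 2 of Theorem 1.3.

**Theorem 5.4.** *Let the gradient family be rich and not generic. Then some jet over $A$ satisfies (1.1) and has no minimal $C^3$ completion.*

*Proof.* We construct a null system for which (4.1), (4.2) have no solution with $\dot e_j=0$ when $\Omega u=(\langle\omega_j,u\rangle)_j$. The assertion then follows from Theorem 4.2.

We use two facts about a finite positively spanning family. It remains positively spanning under small perturbations. Moreover, every vector is a combination of its members with all coefficients arbitrarily large.

Let $\mathcal P$ be the space of polynomials of degree at most six in one variable $\tau$, and put
$$E=\{(\varphi,w)\in\mathcal P\times\mathbb R^{k+1}:\ w_0\text{ is the coefficient of $\tau^6$ in }\varphi\}.$$
On $E$ we have the functionals $\operatorname{ev}_\tau(\varphi,w)=\varphi(\tau)$ and $[c](\varphi,w)=\langle c,w\rangle$. Then
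$$E^*=\mathcal P^*\oplus\operatorname{span}\{[d_1],\dots,[d_k]\},\qquad[d_0]\in\mathcal P^*.\tag{5.5}$$

*Step 1: a point of $E$ for each gradient.* Choose a set $J_0$ of $k$ indices for which the $\omega_j$ are linearly independent. By richness there are index sets $J_1,\dots,J_{14+k}$, disjoint from each other and from $J_0$, each of which gives a positively spanning subfamily.

Put $\zeta_\gamma=0$ for $8\le\gamma\le14$ and $\zeta_\gamma=d_{\gamma-14}$ for $\gamma>14$. The polynomials $(\tau-\gamma)^6$, $1\le\gamma\le7$, form a basis of $\mathcal P$. The functionals $\operatorname{ev}_\gamma+[\zeta_\gamma]$, $8\le\gamma\le14+k$, form a basis of $E^*$.

Hence we can choose distinct reals $\tau_1,\dots,\tau_m$, with $\tau_j$ close to $\gamma$ for $j\in J_\gamma$, such that
$$a_j\otimes(\tau-\tau_j)^6\quad(j\in J_\gamma,\ 1\le\gamma\le7)\quad\text{positively span }\mathbb R^r\otimes\mathcal P,\tag{5.6}$$
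$$a_j\otimes(\operatorname{ev}_{\tau_j}+[\zeta_\gamma])\quad(j\in J_\gamma,\ \gamma\ge8)\quad\text{positively span }\mathbb R^r\otimes E^*.\tag{5.7}$$

Put $\lambda_j=1$ outside $J_1\cup\dots\cup J_7$. By (5.6) the other $\lambda_j$ can be chosen arbitrarily large with $\sum_j\lambda_ja_j\otimes(\tau-\tau_j)^6=0$. The leading coefficient shows that $\lambda\in\mathcal L$. The points
$$y^j=(\lambda_j(\tau-\tau_j)^6,\ w^j)\in E$$
thus satisfy $\sum_ja_j\otimes y^j=0$.

As the large $\lambda_j$ tend to infinity, the corresponding points $y^j/\lambda_j$ tend to a spanning set of the subspace $\{w_1=\dots=w_k=0\}$. The points $y^j$, $j\in J_0$, span a complement of it. So we can fix $\lambda$ such that the $y^j$ with $j\in J_0\cup\dots\cup J_7$ span $E$.

*Step 2: further points.* Let $\mathcal A$ consist of the $c^j$ and all arguments of $\theta$ occurring in $\mathcal E$. Choose reals $\tau_c$, $c\in\mathcal A$, and $\tau_*$, distinct from each other and from the $\tau_j$. We call $\tau_j$ a *node* with *label* $c^j$, and $\tau_c$ a node with label $c$.

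Let $Y\subset E$ consist of the following points:

- (a) the points $y^j$;
- (b) for each $j$, the point $\big(\lambda_j(\tau-\tau_j)^2(\tau-\tau_{c^j})^4,\ w^j\big)$;
- (c) for each equation of $\mathcal E$, the point $\big(w_0(\tau-\tau_c)^2(\tau-\tau_{c'})^2(\tau-\tau_{c+xc'})^2,\ w\big)$;
- (d) for each node $\bar\tau$, a basis of $\{(\varphi,0)\in E:\varphi(\bar\tau)=0\}$ whose polynomials are positive at all other nodes and at $\tau_*$.

Bases as in (d) exist close to $((\tau-\bar\tau)^2,0)$. Every $(\varphi,w)\in Y$ has the following properties:

- (Y1) $\varphi\ge0$ at all nodes, and $\varphi(\tau_*)>0$.
- (Y2) If $\varphi$ vanishes at a node with label $c$, then $\langle c,w\rangle=0$. If $\varphi(\tau_j)=0$, then $w\in\{0,w^j\}$.
- (Y3) Either $w_0>0$ or $w=0$.

*Step 3: functionals.* For $\epsilon>0$ let $Y^*$ consist of

- $\operatorname{ev}_{\bar\tau}$ and $\operatorname{ev}_{\bar\tau}+\epsilon[c]$, for each node $\bar\tau$ with label $c$;
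- $[d_0]$ and $[d_0]+\epsilon[d_l]$, for $0\le l\le k$.

This set spans $E^*$. For $j\in J_\gamma$ with $\gamma\ge8$ put
$$\hat y_j^*=\operatorname{ev}_{\tau_j}+\epsilon\big[\zeta_\gamma-\langle\zeta_\gamma,w^j\rangle d_0\big].$$
Since $\lambda_j=1$ for these $j$, the vector in brackets is orthogonal to $w^j$. In particular $\hat y^*_j(y^j)=0$.

By (Y1)–(Y3), for small $\epsilon$ all functionals in $Y^*$ and all $\hat y^*_j$ are nonnegative on $Y$. For small $\epsilon$ they are also positive at $y_*=((\tau-\tau_*)^6,d_0)$.

The automorphism of $E^*$ which divides the second summand of (5.5) by $\epsilon$ maps $\hat y^*_j$ to $\operatorname{ev}_{\tau_j}+[\zeta_\gamma]+O(\epsilon)$. By (5.7), the tensors $a_j\otimes\hat y^*_j$ therefore positively span $\mathbb R^r\otimes E^*$ for small $\epsilon$.

Fix such an $\epsilon$ and choose positive multiples $y_j^*$ of the $\hat y_j^*$ with $\sum_ja_j\otimes y^*_j=0$. These span $E^*$. For all other indices put $y_j^*=0$.

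*Step 4: the null system.* Define $\pi:\mathbb R^m\to E\times E^*$ by $\pi e_j=(y^j,y^*_j)$. By Steps 1 and 3 we have $\pi A_+=0$. Moreover, $\pi$ is surjective, because the $y^j$ with $y_j^*=0$ span $E$ and the $y^*_j$ span $E^*$. Let $\sigma$ be a linear right inverse of $\pi$.

Put
$$F(b,\tilde b)=y^*(\tilde y)+\tilde y^*(y)\qquad\text{if }\pi b=(y,y^*),\ \pi\tilde b=(\tilde y,\tilde y^*).$$
Let $\mathcal B$ consist of the $e_j$, the vectors $\sigma(y,0)$ with $y\in Y$, and the vectors $\sigma(0,y^*)$ with $y^*\in Y^*$.

The form $F$ has $7+k$ eigenvalues of either sign. By Step 3 and (Y1), $(F,\mathcal B)$ is a null system with $\nu=\sigma(y_*,\operatorname{ev}_{\tau_*})$.

*Step 5: unsolvability.* Suppose that (4.1), (4.2) have a solution with $\dot e_j=0$. Abbreviate $\sigma(0,[c])$ by $\sigma_c$. For $b\in\mathcal B$ let $(\varphi_b,w_b)$ be the $E$-component of $\pi b$, and define $\delta(b)\in\mathbb R^{k+1}$ by
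$$\langle c,\delta(b)\rangle=\dot F(\sigma_c,b)+F(\sigma_c,\dot b)\qquad(c\in\mathbb R^{k+1}).$$
From $\dot e_j=0$, (4.2) and $F(\sigma_{d_l},e_j)=\omega_{jl}$ we get
$$\sum_j\langle c^j,\delta(e_j)\rangle=\sum_{l=1}^k\dot F(\sigma_{d_l},A_+u_l)=-\sum_{l=1}^kF(\sigma_{d_l},\Omega u_l)=-\sum_j\|\omega_j\|^2<0.\tag{5.8}$$
We show that (4.1) forces this sum to vanish.

Suppose that $y^*$ and $y^*+\epsilon[c]$ both belong to $Y^*$, and let $b_1,b_2$ be the corresponding members of $\mathcal B$. If $b\in\mathcal B$ is $F$-orthogonal to both, subtracting the two equations (4.1) gives
$$\epsilon\langle c,\delta(b)\rangle=F(\dot b_1-\dot b_2,\ b).\tag{5.9}$$
The right side is a linear function of $\pi b$.

Apply this first to $[d_0]$ and $[d_0]+\epsilon[d_l]$ for $0\le l\le k$. We obtain a linear mapping $L$ with $\delta(b)=L\pi b$ whenever $w_b=0$. Replace $\delta(b)$ by $\delta(b)-L\pi b$. This does not change the sum in (5.8), since $c^j$ is linear in $a_j$ and $\sum_ja_j\otimes\pi e_j=0$. It changes the right side of (5.9) only by a linear function of $\pi b$. So we may assume that $\delta(b)=0$ whenever $w_b=0$.

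Next let $\bar\tau$ be a node with label $c$. By (Y2) and (5.9), there is a linear function of $\pi b$ which equals $\langle c,\delta(b)\rangle$ for all $b\in\mathcal B$ with $\varphi_b(\bar\tau)=0$. It vanishes on $\{0\}\times E^*$, because $Y^*$ spans $E^*$. It also vanishes on the span of the points (d) belonging to $\bar\tau$. On the subspace $\{\varphi(\bar\tau)=0\}$ it therefore depends on $w$ only. Thus there is a vector $\theta_{\bar\tau}$ with
$$\langle c,\delta(b)\rangle=\langle\theta_{\bar\tau},w_b\rangle\qquad\text{for all }b\in\mathcal B\text{ with }\varphi_b(\bar\tau)=0.\tag{5.10}$$

Put $\theta(c)=\theta_{\tau_c}$ for $c\in\mathcal A$. Applying (5.10) to a point (c) at each of its nodes shows that $\theta$ solves the corresponding equation of $\mathcal E$. Applying it to $e_j$, and to the point (b) at both of its nodes, gives
$$\langle c^j,\delta(e_j)\rangle=\langle\theta_{\tau_j},w^j\rangle=\langle\theta(c^j),w^j\rangle.$$
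By Lemma 5.3 the sum of these numbers is zero. This contradicts (5.8). □

## 6. Consequences for the mathematical programming problem.

We return to (P), with equality constraints allowed.

**Corollary 6.1.**

1. *Let $r\ge2$ and let $m$ be such that rich families exist. Among the rich families in $(\mathbb R^r)^m$, condition (1.1) is sharp for almost all, but for none with algebraic coordinates. In particular, the rich families for which it is sharp do not form a semialgebraic set.*
2. *Fix $m$, $r$ and the numbers of variables, objectives and constraints. Consider the jets of this size which satisfy Assumption 1 and (1.1) but have no completion of degree at most four with a strict local minimizer. Their gradient families lie in a proper algebraic subset of $(\mathbb R^r)^m$.*

*Proof.* The non-generic families lie in countably many hypersurfaces, so they form a null set. If $a$ has algebraic coordinates, every equivalent family has transcendence degree at most $m+r^2$. For rich families with $r\ge2$ this is less than $mr$. So the exceptions form a dense null subset of a nonempty open set, and such a subset is not semialgebraic.

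The set in part 2 is defined by a first-order formula with rational coefficients. By Theorem 1.3 it contains no generic family. It is therefore semialgebraic with empty interior. □

Part 2 shows that the number of added variables in Theorem 1.3(2) cannot be bounded in terms of the size of the first derivatives alone.

If the multiplier is unique up to scaling, then $m=r+1$ and the equivalence class of the gradient family is open. So the family is generic in this case.

Under the Mangasarian–Fromovitz condition the gradient family of §1 need not be rich. The appropriate family is then obtained by also restricting to the kernel of the objective gradient.

**Corollary 6.2.** *Let $f$ be scalar, let Assumption 1 and the Mangasarian–Fromovitz condition hold, and let $f'(0)$ be nonzero on $\operatorname{Ker}G'(0)$. Take the derivatives $g_j'(0)$ of the inequality constraints which have a positive multiplier, and restrict them to $\operatorname{Ker}f'(0)\cap\operatorname{Ker}G'(0)$. Then both parts of Theorem 1.3 hold with this family in place of the gradient family.*

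*Proof.* Let $d\in\operatorname{Ker}G'(0)$ satisfy $g'(0)d<0$. Consider $(\alpha,\lambda,v^*)\neq0$ with $\lambda\ge0$ and
$$\alpha f'(0)+g'(0)^*\lambda+G'(0)^*v^*=0.$$
Since $(f'(0),G'(0))$ is surjective, we have $\lambda\neq0$. Hence $\alpha f'(0)d>0$. As $\Lambda_{FJ}\ne\emptyset$, it follows that $f'(0)d>0$ and that the sign condition on $\alpha$ is redundant. Critical directions satisfy $f'(0)z=0$. So (1.1) does not change if $f$ is moved from $h$ to the equality constraints, and these remain regular.

Minimality does not change either. Work in local coordinates on $\{G=0\}$. If $f(x)=0$ and $g(x)<0$, a small step along $-d$ gives $f<0$ and $g<0$. If $f(x)<0$ and $g(x)<0$, a step of length $O(\|x\|)$ along $d$ gives $f=0$ and $g<0$.

The proofs in §§2–5 concern only (1.1) and minimality, so they apply to the pair $(g,(f,G))$. □

**Example 6.3.** Let $t_1<\dots<t_{54}$, with $t_1,t_2,t_3$ rational. Consider problems in the variables $x_0,x_1,x_2$ and any number of further ones, whose linearization is
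$$\min x_0\quad\text{s.t.}\quad(-1)^j(x_1+t_jx_2)-x_0\le0,\qquad j=1,\dots,54.$$
The Mangasarian–Fromovitz condition holds, and the family of Corollary 6.2 is $a_j=(-1)^j(1,t_j)$. Any three consecutive members positively span $\mathbb R^2$, so the family is rich.

It is generic exactly when the cross-ratios of $(t_1,t_2,t_3,t_j)$, $j\ge4$, are algebraically independent. Indeed, these together with the scalings and the matrix $T$ parametrize an open set of families. Hence *(1.1) is sharp for these first derivatives if and only if $t_4,\dots,t_{54}$ are algebraically independent over $\mathbb Q$.*

**Example 6.4.** Richness cannot simply be omitted from Theorem 1.3(2). The family
$$(1,0),\quad(0,1),\quad(-1,-2),\quad(-2,-1)$$
has a rational cross-ratio and is not generic.

For $a'$ near this family $a$, the multipliers are generated by two analytic functions $\lambda^3(a')$ and $\lambda^4(a')$, whose last two components are $(1,0)$ and $(0,1)$, respectively. Given $q$ satisfying (3.1), put
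$$q^{a'}=q+\sum_{i=3,4}\langle\lambda^i(a)-\lambda^i(a'),q\rangle\,e_i.$$
Then $\langle\lambda^i(a'),q^{a'}\rangle=\langle\lambda^i(a),q\rangle$ for $i=3,4$, so $(a',q^{a'})$ satisfies (3.1). The existence of such mappings $q^{a'}$ was the only use of genericity in Theorem 3.2. Hence (1.1) is sharp for this family.
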